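\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\MAP}{\mathrm{MAP}}
\allowdisplaybreaks

\title{How Many Stages Does a Structured Estimator Need?\\
Worst-Case Freshness Gaps for Finite Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monitor tracks a finite irreducible continuous-time Markov chain (CTMC) through queries that are answered instantaneously. The time between queries is exponential, with a rate that may depend on the last sample. For this system, Liyanaarachchi, Ulukus and Akar introduced the $p$-MAP estimator, which passes through finitely many constant stages between queries. They showed that it can match the maximum a-posteriori probability (MAP) estimator when the source is time-reversible, using a number of stages that depends on the source. We remove both the reversibility assumption and the dependence on the source, at a quantified cost in mean binary freshness (MBF). For every source and all query rates, $K$ stages per observed state come within $\sqrt{6/K}$ of the MBF of the MAP estimator, with transition points that do not depend on the generator. This order is optimal: for each $K$, there is a ring with $O(K)$ states on which every $K$-stage estimator loses at least $1/(400\sqrt K)$. Over time-reversible sources, the worst-case loss lies between $cK^{-3}$ and $C_\epsilon K^{-3+\epsilon}$ for every $\epsilon>0$. No constant depends on the number of states, the transition rates or the query rates.
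\end{abstract}

\section{Introduction}\label{sec:intro}
A controller that acts on a remote process is only as good as its current picture of that process. Age of information \cite{yates}, age of incorrect information (AoII) \cite{maatouk} and binary freshness \cite{bastopcu} are three ways of scoring this picture. For a source $X(t)$ with finitely many states and an estimate $\hat X(t)$, the mean binary freshness (MBF) is the long-run probability of being correct,
\begin{align}
\e[\Delta]=\lim_{T\to\infty}\frac1T\int_0^T\mathbb P\big(X(t)=\hat X(t)\big)\dd t .
\end{align}

In a query-based system, the monitor sees a continuous-time Markov chain (CTMC) only when it asks for a sample. The martingale estimator holds that sample until the next one arrives. The maximum a-posteriori probability (MAP) estimator maximizes the MBF, but as a function of the age of the sample it may change its value infinitely often. Liyanaarachchi, Ulukus and Akar \cite{LUA} proposed structured estimators as a compromise. The most general of these, the $p$-MAP estimator, is constant on each of finitely many age intervals, called stages. Their central structural result \cite[Lemma~3]{LUA} is that the MAP estimator of a time-reversible CTMC is a $p$-MAP estimator. This is what turns their freshness formulas into finite expressions for the optimal MBF.

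That result has two limitations. First, the number of stages depends on the source, and it is unbounded as the state space grows. Second, the result is false without time reversibility, and for such sources the quality of a $p$-MAP approximation is assessed in \cite{LUA} numerically. A designer who can afford $K$ stages therefore has no guarantee on the freshness that is given up. It is not even evident that a guarantee valid for all sources exists, since a large chain with fast transitions can move its most likely state arbitrarily often between two queries.

We show that such a guarantee exists, and we find its order. Throughout, the source is a finite irreducible CTMC, replies are instantaneous, and inter-query times are exponential with a rate that may depend on the last sample. Our results are the following.
\begin{itemize}
\item For every source and all query rates, an explicit estimator with $K$ stages per observed state loses at most $\sqrt{6/K}$ in MBF against the MAP estimator (Theorem~\ref{thm:upper}). Its transition points depend only on $K$ and the query rate.
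\item For every $K$, there is a source on which all $K$-stage estimators lose at least $1/(400\sqrt K)$ (Theorem~\ref{thm:lower}). The worst-case loss is therefore $\Theta(K^{-1/2})$.
\item Over time-reversible sources, the worst-case loss is $K^{-3+o(1)}$ (Theorems~\ref{thm:rev_upper} and~\ref{thm:rev_lower}). Thus, reversibility raises the exponent from $1/2$ to $3$.
\end{itemize}
The first bound rests on an inequality that limits how much the distribution of any finite irreducible CTMC can oscillate in time (Lemma~\ref{lem:energy}).

Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:prelim} collects the analytical tools, and Section~\ref{sec:model} sets up the model. Sections~\ref{sec:general} and~\ref{sec:rev} treat general and time-reversible sources, and Section~\ref{sec:policy} draws the consequences for sampling policies. The proofs are in the appendices.

\section{Related Work}\label{sec:related}
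Akar and Ulukus \cite{AU} analyzed query-based sampling of CTMCs under the martingale estimator. Two-stage structured estimators appeared in \cite{ITW}, and the $p$-MAP estimator in \cite{multi,LUA}. We take from \cite{LUA} the model, the rule that assigns a value to each stage, and the freshness formula \eqref{eq:mbf}. The same paper shows that the MAP estimate is eventually constant if the stationary distribution has a unique maximum, but the time at which this happens depends on the source. Waiting policies under query and reply delays are studied in \cite{perceived}, and \cite{survey} is a recent survey of the area.

In discrete time, MAP estimation has been combined with the AoII metric in \cite{cosandal,zanni}. Of these, the work of Zanni, Assaad and Soleymani \cite{zanni} is closer to ours. It considers an estimator that switches early to the most likely stationary state, and gives a computable bound on the resulting change in cost for a given source. We are not aware of an earlier bound on the freshness loss in terms of the number of stages alone, or of an earlier converse.

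Constraints on the oscillation of a diagonal transition probability $P_{ii}(t)$ are a classical subject \cite{BF,kingman,griffeath}. The ring in Theorem~\ref{thm:lower} is modeled on a standard example from that literature, in which an exponential holding time is followed by an excursion of fixed length. Estimates of a different kind that are uniform over reversible chains appear in \cite{shkolnikov}. Our upper bound for reversible sources uses Stein's maximal theorem \cite{stein}, the Davenport--Schinzel bound \cite{DS}, and the familiar approximation of a convex function by its tangents (see, e.g., \cite{rote}).

\section{Preliminaries}\label{sec:prelim}
Let $Q=\{q_{ij}\}$ be the generator of an irreducible CTMC on a state space $\cS$ with $S<\infty$ elements. Write $P(t)=e^{Qt}$, and let $\bm\pi$ be the stationary distribution. Distributions are row vectors, $\bm e_i$ is the point mass at $i$, $\bm 1$ is the all-ones column vector, and $\|\cdot\|$ is the Euclidean norm. The chain is time-reversible if $\pi_iq_{ij}=\pi_jq_{ji}$ for all $i,j$. Constants written as $C_d$, $C_{r,k}$, etc., depend only on their subscripts and may change from line to line.

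Our first lemma does not require reversibility, and its right-hand side does not involve $Q$.

\begin{lemma}\label{lem:energy}
For any finite irreducible CTMC and any state $i$, the distribution $\bm p(t)=\bm e_iP(t)$ satisfies
\begin{align}
\int_0^\infty\|\bm p(t+s)-\bm p(t)\|^2\dd t\le s\qquad\text{for all } s\ge0 .
\end{align}
\end{lemma}

Appendix~\ref{app:energy} proves Lemma~\ref{lem:energy}. The idea is that the entries of $\int_0^\infty P'(t)P(t)^T\dd t$ are probabilities, up to a common additive constant. They record which of two independent copies of the chain jumps onto the other when the two first meet.

For time-reversible chains we use two published results. The first is Stein's maximal theorem for the time derivatives of a symmetric Markov semigroup \cite{stein}; see also \cite{cowling} and \cite[Section~4]{LMX}.

\begin{lemma}[Stein]\label{lem:stein}
Let $1<r<\infty$ and let $k\ge1$ be an integer. For every finite irreducible time-reversible CTMC and every $f:\cS\to\mathbb R$,
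\begin{align}
\sum_{l}\pi_l\,\sup_{t>0}\Big|t^k\sum_jP^{(k)}_{lj}(t)f(j)\Big|^r\le C_{r,k}\sum_j\pi_j|f(j)|^r ,
\end{align}
where $P^{(k)}$ is the $k$th derivative of $P$.\footnote{Some statements of this theorem let the constant depend on the semigroup. Uniformity follows from them: if a sequence of chains had unbounded constants, their disjoint union would give a symmetric Markov semigroup on a countable measure space for which the theorem fails.}
\end{lemma}

The second is a weak form of the bound of Davenport and Schinzel \cite{DS}; see also \cite{SA}.

\begin{lemma}[Davenport--Schinzel]\label{lem:DS}
Let $d\ge2$ be an integer. Given at most $n$ real polynomials of degree less than $d$, the real line can be divided into at most $C_dn^{1+1/d}$ intervals, on each of which a single polynomial attains the maximum.
\end{lemma}

The next lemma follows the maximum of any number of smooth functions with few switches. Its proof is in Appendix~\ref{app:select}.

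\begin{lemma}\label{lem:select}
Let $d\ge2$ and $n\ge1$ be integers, and let $r>1$. Suppose that $f_j\in C^d[1,2]$, $j\in\cS$, satisfy $|f_j^{(k)}|\le b_j$ for $1\le k\le d$, and put $b=(\sum_jb_j^r)^{1/r}$. Then there is a map $a:[1,2]\to\cS$, piecewise constant with at most $C_dn^{1+4/d}$ pieces, such that for all but finitely many $x$,
\begin{align}
\max_jf_j(x)-f_{a(x)}(x)\le5b\,n^{-2-1/r}.
\end{align}
\end{lemma}

\section{System Model}\label{sec:model}
We use the state-dependent sampling model of \cite{LUA}. After observing state $i$, the monitor waits for an independent exponential time of rate $\mu_i\in(0,\infty)$, and then reads the state again without delay. We write $\bm\mu=\{\mu_i\}_{i\in\cS}$. Sampling at a fixed rate is the case $\mu_i=\mu$ for all $i$.

Successive samples form a discrete-time Markov chain with positive transition probabilities
\begin{align}
\sigma_{il}=\int_0^\infty\mu_ie^{-\mu_it}P_{il}(t)\dd t .
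\end{align}
The $i$th row of this matrix is $\bm\sigma_i=\mu_i\bm e_i(\mu_iI-Q)^{-1}$. Let $\bm\nu$ be the stationary distribution of the samples, and let $\tilde\pi_i$ be the long-run fraction of time during which the latest sample is $i$. Then $\tilde\pi_i$ is proportional to $\nu_i/\mu_i$, and $\tilde\pi_i=\pi_i$ at a fixed rate. In general, the two distributions are linked as follows (see Appendix~\ref{app:marginal}).

\begin{lemma}\label{lem:marginal}
For every $\bm\mu$ and every state $l$, we have $\sum_i\tilde\pi_i\sigma_{il}=\pi_l$.
\end{lemma}

\subsection{MAP Estimator}
An estimator is a family $a=\{a_i\}$ of measurable maps $a_i:[0,\infty)\to\cS$. It outputs $a_i(t)$ when the latest sample is $i$ and has age $t$. By \cite[Theorems~5 and~6]{LUA}, its MBF is
\begin{align}
\e[\Delta_a]=\sum_i\tilde\pi_i\int_0^\infty\mu_ie^{-\mu_it}P_{i,a_i(t)}(t)\dd t .\label{eq:mbf}
\end{align}
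The weights $\tilde\pi_i$ do not depend on $a$. Hence the MAP estimator, $a_i(t)\in\argmax_jP_{ij}(t)$, is optimal, and
\begin{align}
\e[\Delta_\MAP]-\e[\Delta_a]&=\sum_i\tilde\pi_i\Lambda_i(a),\label{eq:loss}\\
\Lambda_i(a)&=\int_0^\infty\mu_ie^{-\mu_it}\Big(\max_jP_{ij}(t)-P_{i,a_i(t)}(t)\Big)\dd t .\label{eq:Lambda}
\end{align}

\subsection{$K$-Stage Structured Estimators}
\begin{definition}
An estimator has $K$ stages if, for each $i$, there are transition points $0=\tau_{i,0}\le\tau_{i,1}\le\dots\le\tau_{i,K}=\infty$ such that $a_i$ is constant on every $[\tau_{i,k-1},\tau_{i,k})$. The $K$-stage freshness gap is
\begin{align}
G_K(Q,\bm\mu)=\e[\Delta_\MAP]-\sup\big\{\e[\Delta_a]:a\text{ has $K$ stages}\big\}.
\end{align}
\end{definition}

For given transition points, the best value on stage $k$ is given by the $p$-MAP rule of \cite{LUA},
\begin{align}
\Gamma_{i,k}\in\argmax_j\int_{\tau_{i,k-1}}^{\tau_{i,k}}e^{-\mu_it}P_{ij}(t)\dd t .\label{eq:rule}
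\end{align}

\begin{remark}
We apply \eqref{eq:rule} on all stages, whereas \cite{LUA} sets $\Gamma_{i,1}=i$. Since empty stages are allowed, that convention costs at most one extra stage in our upper bounds. Our lower bounds hold under either convention.
\end{remark}

\section{Freshness Gap for General CTMCs}\label{sec:general}
We begin with our main result, which gives one set of transition points that serves every source.

\begin{theorem}\label{thm:upper}
Consider any finite irreducible CTMC, any query rates $\bm\mu$ and any $K\ge1$. Let $\e[\Delta_K]$ be the MBF of the estimator with transition points
\begin{align}
\tau_{i,k}=\frac{2}{\mu_i}\ln\frac{K}{K-k},\qquad 0\le k<K,\label{eq:grid}
\end{align}
and values given by \eqref{eq:rule}. Then,
\begin{align}
G_K(Q,\bm\mu)\le\e[\Delta_\MAP]-\e[\Delta_K]\le\sqrt{\frac6K}.
\end{align}
\end{theorem}

Appendix~\ref{app:upper} proves Theorem~\ref{thm:upper}. The estimator does not locate the transition points of the MAP estimator, of which there may be infinitely many. Evaluating \eqref{eq:mbf} stage by stage gives a finite formula for its MBF.

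\begin{corollary}\label{cor:formula}
For any finite irreducible CTMC and any $\bm\mu$, the MBF of the MAP estimator exceeds
\begin{align}
\e[\Delta_K]=\sum_i\tilde\pi_i\sum_{k=1}^K\max_j\big[\bm\sigma_i(E_{i,k-1}-E_{i,k})\big]_j\label{eq:formula}
\end{align}
by at most $\sqrt{6/K}$. Here, $E_{i,k}=(1-k/K)^2P(\tau_{i,k})$ for $k<K$, with $\tau_{i,k}$ as in \eqref{eq:grid}, and $E_{i,K}=0$.
\end{corollary}

\begin{remark}
The same argument applies if the monitor waits for a deterministic time $W_i\in(0,\infty)$ after observing $i$. In that case, $K$ stages of equal length lose at most $1/\sqrt{2K}$; see the end of Appendix~\ref{app:upper}.
\end{remark}

Next, we show that adapting the transition points to the source improves the worst case by at most a constant factor.

\begin{theorem}\label{thm:lower}
For every $K\ge1$ and every fixed query rate $\mu$, there is an irreducible CTMC with at most $202K$ states for which
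\begin{align}
G_K(Q,\mu)\ge\frac{1}{400\sqrt K}.
\end{align}
The chain can be taken to be a unidirectional ring whose stationary distribution has a unique maximum.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The ring has two slow states, each with stationary probability of order $K^{-1/2}$, separated by long runs of fast states. Its lap time is so nearly deterministic that the phase remains predictable for a large multiple of $K$ laps, which is about one inter-query time. The MAP estimator profits by following this phase, and a $K$-stage estimator runs out of stages.

\section{Freshness Gap for Time-Reversible CTMCs}\label{sec:rev}
For a time-reversible source, the argument of \cite[Lemma~3]{LUA} can be turned into a count. Each difference $P_{ij}(t)-P_{il}(t)$ is a linear combination of at most $S$ real exponentials, so it either vanishes identically or has at most $S-1$ real zeros. Hence $G_K=0$ once $K\ge1+(S-1)\binom S2$. This says nothing about smaller $K$. The next theorem covers every $K$, whatever the size of the source.

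\begin{theorem}\label{thm:rev_upper}
For every $\epsilon>0$ there is a constant $C_\epsilon$ such that, for every finite irreducible time-reversible CTMC, all query rates $\bm\mu$ and all $K\ge1$,
\begin{align}
G_K(Q,\bm\mu)\le C_\epsilon K^{-3+\epsilon}.
\end{align}
\end{theorem}

In contrast to Theorem~\ref{thm:upper}, the transition points here depend on $Q$. The exponent $3$ is the best possible.

\begin{theorem}\label{thm:rev_lower}
There are absolute constants $c,C>0$ such that, for every $K\ge1$ and every fixed query rate $\mu$, some irreducible time-reversible CTMC with at most $CK$ states has
\begin{align}
G_K(Q,\mu)\ge cK^{-3}.
\end{align}
\end{theorem}

Appendices~\ref{app:rev_upper} and~\ref{app:rev_lower} prove these two theorems. In the example behind Theorem~\ref{thm:rev_lower}, about $K$ states, each with probability of order $1/K$, take turns as the MAP estimate. Merging neighboring turns costs a fraction of order $K^{-2}$ of that probability.

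The four theorems together answer the question in the title.

\begin{corollary}\label{cor:stages}
As $\xi\to0$, the smallest $K$ that guarantees $G_K(Q,\bm\mu)\le\xi$ for all finite irreducible CTMCs and all query rates is $\Theta(\xi^{-2})$. If the CTMCs are required to be time-reversible, it is $\xi^{-1/3+o(1)}$.
\end{corollary}

\section{Optimum Sampling with Finitely Many Stages}\label{sec:policy}
Two design problems are posed in \cite{LUA}. One chooses state-dependent rates for a single source subject to a budget $\sum_i\tilde\pi_i\mu_i\le\Omega$. The other shares a total query rate among several sources so as to maximize a weighted sum of their MBFs. In both, the feasible rates do not depend on the estimator. Our upper bounds hold at every choice of rates, so they survive averaging over sources and maximization over rates.

\begin{corollary}\label{cor:policy}
Consider finitely many independent finite irreducible CTMCs, with nonnegative weights that sum to one, and any nonempty set of feasible query rates. The supremum of the weighted MBF under the estimator of Theorem~\ref{thm:upper} is within $\sqrt{6/K}$ of its supremum under MAP estimation. If all sources are time-reversible, the supremum over feasible rates and $K$-stage estimators is within $C_\epsilon K^{-3+\epsilon}$ of the latter.
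\end{corollary}

Thus, \eqref{eq:formula} can serve as the objective in either problem, for sources that need not be time-reversible, with an error that is fixed before the rates are chosen.

\section{Conclusion}
For finite irreducible CTMCs sampled at exponential intervals with instantaneous replies, we bounded the freshness that a $K$-stage estimator gives up against the MAP estimator. The worst-case loss is $\Theta(K^{-1/2})$ over all sources, and this order is attained with transition points that ignore the generator. Over time-reversible sources, it is $K^{-3+o(1)}$. We have not determined whether the $\epsilon$ in Theorem~\ref{thm:rev_upper} can be removed, and the constants in Theorems~\ref{thm:upper} and~\ref{thm:lower} are not optimized. The corresponding questions for delayed replies and for the AoII metric are also left open.

\appendix

\section{Proof of Lemma~\ref{lem:energy}}\label{app:energy}
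Since the chain is finite and irreducible, $P(t)\to\bm1\bm\pi$ and $P'(t)\to0$ exponentially fast. Therefore
\begin{align}
B=\int_0^\infty P'(t)P(t)^T\dd t
\end{align}
converges absolutely. Using $P'=QP$, we obtain
\begin{align}
B+B^T&=\int_0^\infty\big(PP^T\big)'\dd t=\|\bm\pi\|^2\bm1\bm1^T-I,\\
QB+BQ^T&=\int_0^\infty\big(P'P^T\big)'\dd t=-Q .
\end{align}
Put $H=B+\frac12(1-\|\bm\pi\|^2)\bm1\bm1^T$. As $Q\bm1=\bm0$, these identities become
\begin{align}
H+H^T=\bm1\bm1^T-I,\qquad QH+HQ^T=-Q .\label{eq:H}
\end{align}
In particular, the diagonal of $H$ is zero.

We claim that all entries of $H$ lie in $[0,1]$. Suppose that the smallest entry $H_{jl}$ is negative, so that $j\ne l$. The $(j,l)$ entry of the second identity in \eqref{eq:H} reads
\begin{align}
\sum_{k\ne j}q_{jk}(H_{kl}-H_{jl})+\sum_{k\ne l}q_{lk}(H_{jk}-H_{jl})=-q_{jl}\le0 .
\end{align}
Every term on the left is nonnegative, so every term is zero. Thus $H_{kl}=H_{jl}$ whenever $q_{jk}>0$. By irreducibility, we can repeat this step along a path of positive rates from $j$ to $l$. This gives $H_{ll}=H_{jl}<0$, a contradiction. Hence all entries are nonnegative, and the first identity in \eqref{eq:H} shows that they are at most one.

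Finally, we have both $\bm p(t+s)-\bm p(t)=\int_0^s\bm p(u)P'(t)\dd u$ and $\bm p(t+s)-\bm p(t)=(\bm p(s)-\bm p(0))P(t)$. Taking the inner product of the two expressions and integrating over $t$,
\begin{align}
\int_0^\infty\|\bm p(t+s)-\bm p(t)\|^2\dd t=\int_0^s\bm p(u)\,B\,\big(\bm p(s)-\bm p(0)\big)^T\dd u .
\end{align}
The entries of $\bm p(s)-\bm p(0)$ sum to zero, so $B$ may be replaced by $H$. Both $\bm p(u)H\bm p(s)^T$ and $\bm p(u)H\bm p(0)^T$ are averages of entries of $H$, and thus lie in $[0,1]$. The integrand is therefore at most one. \qed

\section{Proof of Lemma~\ref{lem:select}}\label{app:select}
Call the $\min\{n,S\}$ indices with the largest $b_j$ \emph{heavy}, and the remaining ones \emph{light}. Each light index has $b_j\le\eta$, where $\eta=bn^{-1/r}$. If there are no light indices, the steps that involve them are omitted.

\emph{Light indices.} For light $j$, the function $h_j(x)=f_j(x)+\eta x^2/2$ is convex on $[1,2]$, with slopes in $[0,3\eta]$. The same is then true of $h=\max_{j\text{ light}}h_j$. For $1\le k<n$, cut $[1,2]$ at $1+k/n$, and at the point where the nondecreasing right derivative of $h$ passes the level $3\eta k/n$, if it does. This gives at most $2n$ intervals of length at most $1/n$. In the interior of each, any two subgradients of $h$ differ by at most $3\eta/n$.

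On such an interval, take as the \emph{light candidate} an index $j$ with $h_j(x_0)=h(x_0)$ at the midpoint $x_0$. The tangent to $h_j$ at $x_0$ lies below $h_j$, hence below $h$, so $h_j'(x_0)$ is a subgradient of $h$ at $x_0$. Throughout the interval,
\begin{align}
\max_{l\text{ light}}f_l(x)-f_j(x)=h(x)-h_j(x)\le h(x)-h(x_0)-h_j'(x_0)(x-x_0)\le\frac{3\eta}{n^2}.\label{eq:light}
\end{align}

\emph{Heavy indices.} Divide $[1,2]$ into $\lceil n^{3/d}\rceil$ equal cells. On each cell and for every $j\in\cS$, let $\hat f_j$ be the Taylor polynomial of $f_j$ of degree $d-1$ at the left endpoint. Then,
\begin{align}
|f_j-\hat f_j|\le b_jn^{-3}\le bn^{-3}.\label{eq:taylor}
\end{align}
Apply Lemma~\ref{lem:DS} to the heavy polynomials on each cell. This divides $[1,2]$ into at most $C_dn^{1+4/d}$ intervals, each with a \emph{heavy candidate} that maximizes $\hat f_j$ over heavy $j$.

\emph{Merging.} The common refinement of the two partitions has at most $C_dn^{1+4/d}+2n$ intervals. On each of them, let $a(x)$ be whichever of the two candidates has the larger $\hat f_j(x)$, taking the heavy one if the two polynomials coincide. Distinct polynomials of degree less than $d$ cross at most $d-1$ times, so each interval splits into at most $d$ pieces. By \eqref{eq:light} and \eqref{eq:taylor}, away from the endpoints of the pieces,
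\begin{align}
\max_jf_j(x)-f_{a(x)}(x)\le3\eta n^{-2}+2bn^{-3}\le5bn^{-2-1/r}.
\end{align}
This is the stated bound. \qed

\section{Proof of Lemma~\ref{lem:marginal}}\label{app:marginal}
From $\bm\sigma_i(\mu_iI-Q)=\mu_i\bm e_i$ we get $\bm\sigma_iQ=\mu_i(\bm\sigma_i-\bm e_i)$. Since $\bm\nu$ is stationary for the samples,
\begin{align}
\Big(\sum_i\frac{\nu_i}{\mu_i}\bm\sigma_i\Big)Q=\sum_i\nu_i(\bm\sigma_i-\bm e_i)=\bm0 .
\end{align}
Thus $\sum_i\tilde\pi_i\bm\sigma_i$ is a probability vector annihilated by $Q$, and it equals $\bm\pi$ by irreducibility. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
By \eqref{eq:loss}, it suffices to show that $\Lambda_i\le\sqrt{6/K}$ for each $i$. Fix $i$ and rescale time so that $\mu_i=1$. Let $\bm p(t)=\bm e_iP(t)$ and $I_k=[\tau_{i,k-1},\tau_{i,k})$, and define
\begin{align}
w_k=\int_{I_k}e^{-t}\dd t,\qquad\bar{\bm p}_k=\frac1{w_k}\int_{I_k}e^{-t}\bm p(t)\dd t .
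\end{align}
Under \eqref{eq:rule}, stage $k$ contributes $w_k\max_j\bar p_{k,j}$ to the integral in \eqref{eq:mbf}. Since $\max_jp_j(t)\le\max_j\bar p_{k,j}+\|\bm p(t)-\bar{\bm p}_k\|$, we have
\begin{align}
\Lambda_i\le\sum_{k=1}^K\int_{I_k}e^{-t}\|\bm p(t)-\bar{\bm p}_k\|\dd t .
\end{align}
Apply the Cauchy--Schwarz inequality, and write each variance as an integral over pairs of times:
\begin{align}
\Lambda_i^2&\le\sum_{k=1}^K\int_{I_k}e^{-t}\|\bm p(t)-\bar{\bm p}_k\|^2\dd t\nonumber\\
&=\sum_{k=1}^K\ \iint\limits_{s>0,\ t,\,t+s\in I_k}\frac{e^{-2t-s}}{w_k}\,\|\bm p(t+s)-\bm p(t)\|^2\dd t\dd s .\label{eq:pairs}
\end{align}

We now bound the factor $e^{-2t-s}/w_k$ by a function of $s$ alone. Put $x_k=e^{-\tau_{i,k}/2}=1-k/K$. Suppose that $t,t+s\in I_k$, and put $x=e^{-t/2}$. Both $x$ and $xe^{-s/2}$ lie in $[x_k,x_{k-1}]$, so
\begin{align}
w_k=x_{k-1}^2-x_k^2=\frac{x_{k-1}+x_k}{K}\ge\frac xK,\qquad x\big(1-e^{-s/2}\big)\le\frac1K .
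\end{align}
Also, $1-e^{-s/2}=2e^{-s/4}\sinh(s/4)\ge\frac s2e^{-s/4}$. It follows that $xe^{-s/4}\le\min\{1,2/(Ks)\}$, and hence
\begin{align}
\frac{e^{-2t-s}}{w_k}\le Kx^3e^{-s}\le K\min\Big\{1,\Big(\frac2{Ks}\Big)^3\Big\}.
\end{align}
The regions of integration in \eqref{eq:pairs} are disjoint. Extending the $t$-integral to $[0,\infty)$ and applying Lemma~\ref{lem:energy} gives
\begin{align}
\Lambda_i^2\le K\int_0^\infty s\,\min\Big\{1,\Big(\frac2{Ks}\Big)^3\Big\}\dd s=K\Big(\frac2{K^2}+\frac4{K^2}\Big)=\frac6K .
\end{align}
This proves the theorem. \qed

For a deterministic waiting time $W_i$, the density $\mu_ie^{-\mu_it}$ in \eqref{eq:mbf}, \eqref{eq:Lambda} and the stage rule is replaced by the uniform density on $[0,W_i]$. With $K$ equal stages, the factor in \eqref{eq:pairs} becomes $K/W_i^2$, and only $s\le W_i/K$ occurs. Lemma~\ref{lem:energy} then gives $\Lambda_i^2\le1/(2K)$.

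\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Rescale time so that $\mu=1$. Let $m=\lceil9\sqrt K\rceil$, so that $9\le m\le10\sqrt K$ and $K\le m^2/81$. Set
\begin{align}
n=m^2,\qquad q=m^3,\qquad\lambda=m^4 .
\end{align}
The ring consists of $n$ fast states, a slow state $u$, another $n$ fast states, and a slow state $v$, in this order. Each state jumps only to its successor, at rate $\lambda$ if it is fast and at rate $q$ if it is slow. There are $2m^2+2\le202K$ states. Half a lap takes mean time
\begin{align}
L=\frac n\lambda+\frac1q=m^{-2}+m^{-3},
\end{align}
and $2L<0.03$. The largest stationary probability is $\pi_u=\pi_v=1/(2qL)$. For $\operatorname{Re}z>0$, let $R(z)=\int_0^\infty e^{-zt}P(t)\dd t$, and abbreviate $R(1)$ to $R$.

\emph{$K$-stage estimators.} From any state $l$, the hitting time $T_j$ of any state $j$ has mean at most $2L$. By the strong Markov property, $R_{lj}=\e_l[e^{-T_j}]R_{jj}$. Hence,
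\begin{align}
(1-2L)R_{jj}\le R_{lj}\le R_{jj}.
\end{align}
Averaging over $l$ and using $\bm\pi R=\bm\pi$ gives $R_{jj}\le\pi_u/(1-2L)$. A stage $[s,t)$ with value $j$ therefore contributes
\begin{align}
\int_s^te^{-x}P_{ij}(x)\dd x&=e^{-s}[P(s)R]_{ij}-e^{-t}[P(t)R]_{ij}\nonumber\\
&\le\frac{\pi_u}{1-2L}\big(e^{-s}-e^{-t}+2Le^{-t}\big).
\end{align}
At most $K-1$ stages have a finite right endpoint. Summing over stages, every $K$-stage estimator $a$ satisfies
\begin{align}
\e[\Delta_a]\le\pi_u\frac{1+2L(K-1)}{1-2L}=\pi_u+\frac{K}{q(1-2L)}\le\pi_u+\frac1{78m}.\label{eq:ring_K}
\end{align}

\emph{The MAP estimator.} We have $\max_jP_{ij}\ge\frac12(P_{iu}+P_{iv})+\frac12|P_{iu}-P_{iv}|$, and the $\bm\pi$-average of the first term is $\pi_u$. Hence, for every complex $z$ with $\operatorname{Re}z=1$,
\begin{align}
\e[\Delta_\MAP]\ge\pi_u+\frac12\min_i\big|R_{iu}(z)-R_{iv}(z)\big| .\label{eq:test}
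\end{align}
The duration of half a lap has Laplace transform
\begin{align}
g=\frac q{q+z}\Big(\frac\lambda{\lambda+z}\Big)^n .
\end{align}
By symmetry, we may assume that $i$ lies $h$ steps before $u$, with $0\le h\le n$. Summing over the successive visits to $u$ and to $v$,
\begin{align}
R_{iu}(z)=\Big(\frac\lambda{\lambda+z}\Big)^h\frac1{(q+z)(1-g^2)},\qquad R_{iv}(z)=g\,R_{iu}(z).
\end{align}
Since $|\lambda/(\lambda+z)|\le1$, it follows that
\begin{align}
\big|R_{iu}(z)-R_{iv}(z)\big|\ge\frac{|g|}{q\,|1+g|}.\label{eq:res}
\end{align}
Choose $\omega=\operatorname{Im}z>0$ such that
\begin{align}
\arctan\frac\omega{q+1}+n\arctan\frac\omega{\lambda+1}=\pi .
\end{align}
Such an $\omega$ exists because the left side increases continuously from $0$ to $(n+1)\pi/2$. Then $g=-e^{-\gamma}$ for some $\gamma>0$. As $m\ge9$, we have $\omega\le(\lambda+1)\tan(\pi/n)\le3.15m^2$, and so $|z|^2\le10m^4$. For $y>0$,
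\begin{align}
\ln\Big|1+\frac zy\Big|=\frac12\ln\Big(1+\frac2y+\frac{|z|^2}{y^2}\Big)\le\frac1y+\frac{|z|^2}{2y^2}.
\end{align}
Applying this with $y=q$ and $y=\lambda$,
\begin{align}
\gamma\le L+\frac{|z|^2}2\Big(\frac1{q^2}+\frac n{\lambda^2}\Big)=L+\frac{|z|^2}{m^6}\le\frac{11.12}{m^2}.
\end{align}
Consequently,
\begin{align}
\frac{|g|}{|1+g|}=\frac1{e^\gamma-1}\ge\frac1\gamma-\frac12\ge\frac{m^2}{11.12}-\frac{m^2}{162}\ge\frac{m^2}{12}.
\end{align}
By \eqref{eq:test} and \eqref{eq:res}, $\e[\Delta_\MAP]\ge\pi_u+1/(24m)$. Together with \eqref{eq:ring_K}, this gives
\begin{align}
G_K\ge\frac1{24m}-\frac1{78m}>\frac1{40m}\ge\frac1{400\sqrt K}.\label{eq:strict}
\end{align}

\emph{A unique stationary maximum.} Lower the exit rate of $u$ slightly, which makes $u$ the unique maximizer of the stationary distribution. Let $\hat{\bm\pi}$ and $\hat P$ refer to the new chain. The MBF of every estimator changes by at most $\sum_{i,j}\int_0^\infty e^{-t}|\pi_iP_{ij}(t)-\hat\pi_i\hat P_{ij}(t)|\dd t$. By dominated convergence, this tends to zero with the perturbation. Since \eqref{eq:strict} is strict, the bound persists. \qed

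\section{Proof of Theorem~\ref{thm:rev_upper}}\label{app:rev_upper}
Fix $r>1$ and an integer $d\ge2$ such that
\begin{align}
\Big(2+\frac1r\Big)\frac d{d+5}>3-\epsilon .\label{eq:choice}
\end{align}
Define
\begin{align}
M_{lj}=\max_{1\le k\le d}\ \sup_{t>0}\ t^k\big|P^{(k)}_{lj}(t)\big|,\qquad N_l=\Big(\sum_jM_{lj}^r\Big)^{1/r}.
\end{align}
Lemma~\ref{lem:stein}, applied to the indicator of state $j$, gives $\sum_l\pi_lM_{lj}^r\le C_{r,d}\,\pi_j$. Summing over $j$ and using Jensen's inequality,
\begin{align}
\sum_l\pi_lN_l\le\Big(\sum_{l,j}\pi_lM_{lj}^r\Big)^{1/r}\le C_{r,d}.\label{eq:N}
\end{align}

\emph{One block of ages.} Fix an integer $n\ge2$, a state $i$ and $T>0$. For $t\in[T,2T]$ and $u\in[0,T/2]$, we have $P^{(k)}(t)=P(u)P^{(k)}(t-u)$ and $t-u\ge T/2$. Thus, for $1\le k\le d$,
\begin{align}
T^k\big|P^{(k)}_{ij}(t)\big|\le2^d\sum_lP_{il}(u)M_{lj}.
\end{align}
Integrate this against $\mu_ie^{-\mu_iu}$ over $u\in[0,T/2]$. The result is that the functions $f_j(x)=P_{ij}(Tx)$ satisfy the hypothesis of Lemma~\ref{lem:select} with
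\begin{align}
b_j=\frac{2^d}{1-e^{-\mu_iT/2}}\sum_l\sigma_{il}M_{lj},\qquad b\le\frac{2^d}{1-e^{-\mu_iT/2}}\sum_l\sigma_{il}N_l ,
\end{align}
where the bound on $b$ is Minkowski's inequality. The weight of $[T,2T]$ in \eqref{eq:Lambda} is
\begin{align}
e^{-\mu_iT}-e^{-2\mu_iT}\le1-e^{-\mu_iT}\le2\big(1-e^{-\mu_iT/2}\big).
\end{align}
By Lemma~\ref{lem:select}, we can therefore define $a_i$ on $[T,2T)$, with at most $C_dn^{1+4/d}$ stages, so that this block contributes to $\Lambda_i(a)$ at most
\begin{align}
5\cdot2^{d+1}\,n^{-2-1/r}\sum_l\sigma_{il}N_l .\label{eq:block}
\end{align}

\emph{All ages.} Let $J=\lceil3\log_2n\rceil$, and use this construction on the $2J$ blocks with $T=2^h/\mu_i$, $-J\le h<J$. Set $a_i=i$ on the two remaining intervals, $[0,2^{-J}/\mu_i)$ and $[2^J/\mu_i,\infty)$. Their total weight is at most $2^{-J}+e^{-2^J}\le2n^{-3}$. For each $i$, the number of stages is at most
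\begin{align}
2+2JC_dn^{1+4/d}\le A_dn^{1+5/d},
\end{align}
for a constant $A_d$. Now sum \eqref{eq:block} over the blocks and average over $i$. By Lemma~\ref{lem:marginal} and \eqref{eq:N},
\begin{align}
\sum_i\tilde\pi_i\Lambda_i(a)\le2n^{-3}+5\cdot2^{d+2}Jn^{-2-1/r}\sum_l\pi_lN_l\le C_{r,d}\,n^{-2-1/r}\ln n .
\end{align}
Given $K$, take $n=\lfloor(K/A_d)^{d/(d+5)}\rfloor$. If $n\ge2$, the estimator has at most $K$ stages, and the strict inequality \eqref{eq:choice} gives $G_K\le C_\epsilon K^{-3+\epsilon}$. If $n<2$, then $K$ is bounded in terms of $\epsilon$, and the claim follows from $G_K\le1$ after increasing $C_\epsilon$. \qed

\section{Proof of Theorem~\ref{thm:rev_lower}}\label{app:rev_lower}
Rescale time so that $\mu=1$. Since $x\coth x$ is strictly increasing for $x>0$, the absolute constant
\begin{align}
\kappa=\min_{1\le t\le2}\ \frac t{\sinh t}\Big(\coth t-\frac23\coth\frac{2t}3\Big)
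\end{align}
is positive. Let $m=\lceil3K/\kappa\rceil$ and $N=20(2m+1)$.

\emph{The chain.} There are $2m+1$ \emph{targets} $j=-m,\dots,m$, and two \emph{groups} $\mathcal C_+$ and $\mathcal C_-$ of $N$ states each. The total is $41(2m+1)=O(K)$ states. Put
\begin{align}
y_j=\frac jm,\qquad\alpha_j=4-y_j^2,\qquad Z=\sum_j\alpha_j\le4(2m+1).
\end{align}
The nonzero transition rates are as follows.
\begin{itemize}
\item Each state of $\mathcal C_\pm$ jumps to target $j$ at rate $(\alpha_j\pm2y_j)/Z$.
\item Target $j$ jumps to each state of $\mathcal C_\pm$ at rate $(\alpha_j\pm2y_j)/(2N\alpha_j)$.
\item Each state of a group jumps to each other state of the same group at rate $1$.
\end{itemize}
These rates are positive because $\alpha_j\ge3$, so the chain is irreducible. Detailed balance holds with probability $1/(4N)$ on each group state and $\alpha_j/(2Z)$ on target $j$. Hence the chain is time-reversible, and the two groups together have stationary probability $1/2$.

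\emph{Transition probabilities.} Call a jump between a group and a target, in either direction, a \emph{crossing}. The total crossing rate is $1$ in every state. The crossing times therefore form a unit-rate Poisson process, independent of the sequence of groups and targets visited. Start from $i\in\mathcal C_\theta$, where $\theta=\pm1$. After two crossings, the sign of the current group has mean
\begin{align}
\sum_j\frac{\alpha_j+2\theta y_j}Z\cdot\frac{2y_j}{\alpha_j}=\theta\rho^2,\qquad\text{where }\rho^2=\sum_j\frac{\alpha_j}Z\Big(\frac{2y_j}{\alpha_j}\Big)^2\text{ and }0<\rho\le\frac23 .
\end{align}
After $2k+1$ crossings, the chain is thus at target $j$ with probability $(\alpha_j+2\theta\rho^{2k}y_j)/Z$. Summing over $k$ with Poisson weights gives
\begin{align}
P_{ij}(t)=\frac{e^{-t}\sinh t}Z\big(\alpha_j+2\theta y_j\phi(t)\big)=\frac{e^{-t}\sinh t}Z\Big(4+\phi(t)^2-\big(y_j-\theta\phi(t)\big)^2\Big),\label{eq:parabola}
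\end{align}
where $\phi(t)=\sinh(\rho t)/(\rho\sinh t)$. We have $t/\sinh t\le\phi(t)\le1$ and $-\phi'/\phi=\coth t-\rho\coth(\rho t)$. Since $\rho\le2/3$, it follows that $\phi'\le-\kappa$ on $[1,2]$.

Let $t\in[1,2]$. Then $e^{-t}\sinh t\ge2/5$, so \eqref{eq:parabola} gives each target probability at least $2/(5Z)$. The jumps inside a group amount to resampling a uniform state of that group at rate $N$, and a crossing also enters a group uniformly. Hence each group state has probability at most $e^{-Nt}+1/N\le2/N\le2/(5Z)$. On $[1,2]$, every target is therefore at least as likely as every group state.

\emph{The loss.} Let $a$ have $K$ stages. To bound the part of $\Lambda_i(a)$ that comes from $[1,2]$, we may assume that $a_i$ takes only target values there. Indeed, replacing a group state by target $0$ adds no stage on $[1,2]$ and does not increase that part. Some $y_j$ lies within $1/(2m)$ of $\theta\phi(t)$. Since the integrand in \eqref{eq:Lambda} is nonnegative, \eqref{eq:parabola} gives
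\begin{align}
\Lambda_i(a)\ge\frac{2e^{-2}}{5Z}\left(\int_1^2\big(y_{a_i(t)}-\theta\phi(t)\big)^2\dd t-\frac1{4m^2}\right).
\end{align}
The remaining step is the usual bound from scalar quantization. For an interval $I\subseteq[1,2]$ of positive length and any constant $y$,
\begin{align}
\int_I\big(y-\theta\phi(t)\big)^2\dd t\ge\frac1{2|I|}\int_I\int_I\big(\phi(t)-\phi(s)\big)^2\dd s\dd t\ge\frac{\kappa^2|I|^3}{12}.
\end{align}
The stages divide $[1,2]$ into at most $K$ intervals, so by convexity these terms sum to at least $\kappa^2/(12K^2)$. Our choice of $m$ gives $1/(4m^2)\le\kappa^2/(36K^2)$. Summing over the group states $i$ with weights $\pi_i$,
\begin{align}
G_K\ge\frac12\cdot\frac{2e^{-2}}{5Z}\cdot\frac{\kappa^2}{18K^2}.
\end{align}
As $Z=O(K)$, the theorem follows. \qed

\end{document}
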